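# Generative Learning can Match Discriminative Learning when Classes are Drawn Independently

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative classifier builds a scoring function for each class without seeing the competing classes, and predicts the class with the largest score. Long and Servedio showed that this restriction can make an easy problem unlearnable. We prove a converse for independently drawn classes, with accuracy averaged over the draw.

Suppose $k$ classes are drawn i.i.d. from an unknown population, and the learner for each class may also inspect its own random selection of $N$ further classes. We determine exactly what fraction of an arbitrary discriminative learner's accuracy a generative learner can guarantee. It is $1/k$ for $N\le k-2$, and
$$\frac{N+1}{k}\Big(1-\Big(\frac{N}{N+1}\Big)^{k}\Big)$$
for $N\ge k-1$. An efficient black-box reduction attains this fraction up to any additive error, and the matching impossibility result is unconditional. If the classes are independent and their training sets can be efficiently simulated, then every efficient learner is matched, up to any $\epsilon$, by an efficient generative learner that uses no extra data. Finally, for i.i.d. classes, Bayes' rule applied to a single polynomial-size scoring circuit competes with all circuits of a given size, simultaneously for all label priors and losses of that size.

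## 1 Introduction

There are two standard ways to train a classifier. A *generative* algorithm models each class on its own and assigns a new item to the class whose model scores it highest. A *discriminative* algorithm examines the classes together, and so can concentrate on what distinguishes them.

Goldberg [10] made the first approach into a formal restriction on learning algorithms. Long and Servedio [13] then gave a problem that is easy without the restriction and hard with it, and Long, Servedio and Simon [14] obtained a separation without cryptographic assumptions. In the construction of [13] the two classes are made for each other: each holds part of a key that is needed to tell them apart.

In many applications the classes are not paired in this way. The speakers or faces enrolled in a recognition system are better described as independent draws from a population. Does separate processing still have a cost there?

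With a known population and unlimited computation it does not, since the optimal rule compares posterior predictive probabilities. But the population may be unknown, and those probabilities may be intractable. The usual argument for discriminative learning is precisely that it avoids them. The real question is whether an *arbitrary* efficient learner, which need not be optimal or even transitive in its preferences among classes, can be replaced by an efficient generative one.

We show that it can, and we find the exact price. Let the learner for each class see training sets from $N$ random *reference classes*, drawn independently of its actual competitors. Our main theorem identifies the largest $\rho(k,N)$ such that a $\rho(k,N)$ fraction of any learner's $k$-class accuracy can always be retained. With at most $k-2$ references nothing beyond chance can be guaranteed. With $k-1$ references the fraction jumps above $1-1/e$, and from then on it is at least $1-(k-1)/(2N+2)$.

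If the population can be simulated, the references cost no data, and the gap vanishes in the original model. We extend this conclusion to independent classes from different populations. It follows that *every* separation over an efficiently samplable distribution of sources yields an efficient test that detects dependence between the classes. All our positive results concern accuracy averaged over the random classes.

In outline, the reduction works as follows. To score an item, the learner for a class puts its training set among the references and ranks all $N+1$ of them. It uses the discriminative algorithm to judge contests among $k$ training sets at a time, with the winner staying on for the next contest. The set in play after many contests is ranked first and removed, and the process repeats. This ranking preserves, exactly, each training set's chance of winning a random contest. The score is the rank. An incorrect class has a uniformly distributed rank, so scores computed in isolation can be compared.

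**Related work.** Ng and Jordan [17] compare particular generative and discriminative algorithms, whereas we allow every discriminative algorithm. Zheng, Achanta and Benjamini [21] study separately scored, i.i.d. classes in order to extrapolate accuracy in $k$. We use their observation that accuracy is a $(k-1)$st moment of the true class's quantile. They assume separate scoring and do not bound its cost. Casacuberta et al. [5] prove an equivalence for a different meaning of "generative", in which classes are not processed separately.

Balcan et al. [2] reduce ranking to pairwise classification, and Ailon and Mohri [1] give a lossless reduction using QuickSort. Their result gives the case $k=2$ of the identity in Lemma 2, by a different algorithm. For general $k$, the existence of a random ranking with prescribed winning probabilities is known in auction theory [3, 4]. The algorithms of [4] take explicitly listed distributions and draw one ranking that all parties share. Here there are exponentially many possible training sets, and the learners share nothing.

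Several ingredients are borrowed. Ranking by Markov chains appears in [8, 16]. Comparing an object with random peers underlies cohort scoring [18], conformal prediction [20] and the replica method of [12]. The expression for $\rho$ also arises in contention resolution [9]. Our impossibility proof takes from [13] the idea of mixing examples that reveal keys with examples that require them. Section 6 uses entropic smoothing, as do the reductions of [7]. Section 7 uses the boosting argument of [19] and the indistinguishability approach to loss minimization of [11]. Its closest relative is [15], which treats the testing of independent samples.

Section 2 gives the model and the results, and Section 3 describes the reduction. Sections 4 and 5 prove the two halves of the main theorem. Sections 6 and 7 prove the extensions.

## 2 Definitions and main result

Let $X=\{0,1\}^n$ and $k\ge2$. A *class* is a distribution over $X$, and a *population* $\Pi$ is a distribution over classes. A task is generated as follows:

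- Classes $P_1,\dots,P_k$ are drawn independently from $\Pi$.
- A training set $S_i$ of $m$ independent examples is drawn from each $P_i$.
- A label $y\in[k]$ is drawn uniformly, and a test item $x$ is drawn from $P_y$.

We write $\mu$ for the resulting distribution of a single training set.

### 2.1 Discriminative learning

A *discriminative learner* is any randomized algorithm $A(S_1,\dots,S_k,x)$ with output in $[k]$. One call to $A$ includes both training and evaluation. Its accuracy $\mathrm{acc}_\Pi(A)$ is the probability that it outputs $y$.

### 2.2 Generative learning

A *generative learner with $N$ references* is a randomized algorithm $G$ that is run once for each class.

- Run $i$ receives $S_i$ and $N$ fresh training sets drawn from $\mu$. Different runs have independent references and independent coins.
- Run $i$ outputs a scoring function $h_i:X\to\mathbf R$.
- The prediction on $x$ is the $i$ that maximizes $h_i(x)$, with ties broken uniformly at random.

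Accuracy is defined as before. Our scoring functions store their data and coins, and do their computation when $x$ is supplied. The case $N=0$ is the restriction studied in [10, 13]. There ties count as errors, which makes an arbitrarily small difference once random digits are appended to the scores.

### 2.3 Main result

Define
$$\rho(k,N)=\begin{cases}\dfrac1k& N\le k-2,\\[2mm] \dfrac{N+1}{k}\Big(1-\Big(\dfrac N{N+1}\Big)^k\Big)& N\ge k-1.\end{cases}$$

**Theorem 1.** *Let $k\ge2$ and $N\ge0$.*

*(a) For every discriminative learner $A$ and $\delta\in(0,1)$, there is a generative learner $G$ with $N$ references and the same $m$ such that, for every population $\Pi$,*
$$\mathrm{acc}_\Pi(G)\ge\rho(k,N)\,\mathrm{acc}_\Pi(A)-\delta .$$
*Each score is computed in polynomial time with $\mathrm{poly}(N,\log(1/\delta))$ black-box calls to $A$.*

*(b) For every $\eta\in(0,1)$ and $m'\ge1$, there are an $n$ and a family of populations over $\{0,1\}^n$ with the following properties. One polynomial-time discriminative learner, using $\lceil(4/\eta)\ln(4k/\eta)\rceil$ examples per class, has accuracy at least $1-\eta$ on every member of the family. Every generative learner with $N$ references and $m'$ examples per training set has accuracy at most $\rho(k,N)+\eta$ on some member. This holds even if the runs have unlimited time, use different algorithms and share coins.*

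In part (b) the length $n$ grows with $m'$. For $k=2$ and $N=0$, part (b) is a separation of the kind given in [13, 14], between almost perfect accuracy and almost random guessing.

If $\mu$ can be sampled in polynomial time, each run can simulate $N=\lceil k/\epsilon\rceil$ references. Part (a), with $\delta=\epsilon/2$, then gives an efficient learner with *no* references whose accuracy is at least that of $A$ minus $\epsilon$.

If the population is unknown, one collection of classes gathered in advance can serve all the runs.

**Corollary 1.** *If all $k$ runs receive the same $N\ge k$ references, an efficient black-box reduction achieves accuracy at least $\mathrm{acc}_\Pi(A)-3\sqrt{k/N}-\delta$ for every $\Pi$.*

### 2.4 Independent classes need not be identically distributed

Positive and negative examples often come from quite different populations. Independence is still enough, provided each run knows which label it is handling.

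**Theorem 2.** *Let $S_1,\dots,S_k$ be independent, with arbitrary distributions $\mu_1,\dots,\mu_k$, and let $\epsilon\in(0,1)$. Given black-box access to $A$ and to samplers for the $\mu_i$, there is a generative learner, with one algorithm per label, no references and no shared coins, such that for every $x$, $i$ and $S$,*
$$\Pr\big[h_i(x)>h_j(x)\text{ for all }j\ne i\;\big|\;S_i=S\big]\ \ge\ \Pr\big[A(S_1,\dots,S_k,x)=i\;\big|\;S_i=S\big]-\epsilon .$$
*Each score is computed in polynomial time with $\mathrm{poly}(k,1/\epsilon)$ black-box calls.*

For independent classes, given $y=i$, the pair $(S_i,x)$ is independent of the other training sets. So accuracy drops by at most $\epsilon$, whatever the label probabilities.

The theorem also applies to the randomly labeled samples of [13], when the label probability is a fixed number. Both runs there see which positions were withheld, so both can condition on the two sample sizes. The use of one algorithm per label is the relaxation allowed in [13, Theorem 2].

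Now let $\mathcal D$ be any distribution over $k$-tuples of classes whose training sets can be sampled in polynomial time. Let $\mathcal D^\times$ be the product of its marginals. Let $A$ run in polynomial time, and let $G$ be the learner that Theorem 2 gives for $\mathcal D^\times$.

**Corollary 2.** *(a) If $A$ is more accurate than $G$ on $\mathcal D$ by $\epsilon+\Delta$, then a polynomial-time test, given $m+1$ examples of each class, distinguishes $\mathcal D$ from $\mathcal D^\times$ with advantage at least $\Delta/2$.*

*(b) Suppose the expected error of $A$ on $\mathcal D^\times$ exceeds the expected Bayes error by at most $\epsilon<1/2$. Then the corresponding excess for $G$ on $\mathcal D$ is at most $(I+1)/\log_2(1/(2\epsilon))$, where $I=\mathrm{KL}(\mathcal D\,\|\,\mathcal D^\times)$ in bits.*

For two classes, $I$ is their mutual information. Thus, if mismatched pairs of classes can be efficiently learned to near-Bayes error, then $O(\log n)$ shared bits cannot produce a constant gap between polynomial-time learners.

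### 2.5 One scoring function for all decisions

True likelihoods can be reused when the number of classes, their frequencies or the costs of mistakes change. Efficient scores can have this property too.

A *decision problem of size $s$* has $k\le s$ classes, label probabilities $q_1,\dots,q_k$, at most $s$ actions, and losses $\ell(i,a)\in[0,1]$. All these numbers are ratios of $s$-bit integers. The *risk* of a rule is its expected loss on a task generated as above, with $y$ drawn from $q$. For a function $L(S,x)\ge0$, let $B_L$ be Bayes' rule with $L$ in place of the likelihood. It selects the first action $a$ minimizing
$$\sum_i q_i\,L(S_i,x)\,\ell(i,a).$$

**Theorem 3.** *For every population $\Pi$, every $m$, every $s\ge(m+1)n$ and every $\epsilon\in(0,1)$, there is a circuit $L$ of size $\mathrm{poly}(s,1/\epsilon)$ such that*
$$\mathrm{risk}(B_L)\le\mathrm{risk}(A)+\epsilon$$
*for every decision problem of size $s$ and every circuit $A(S_1,\dots,S_k,x)$ of size $s$.*

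This statement is nonuniform: $L$ depends on $\Pi$, which need not be samplable.

## 3 The construction and the main idea

For $N\le k-2$, constant scores prove Theorem 1(a). In this section and the next we assume $N\ge k-1$.

### 3.1 The construction

Fix an item $x$. A run holds training sets $(T_u)_{u\in U}$, where $U=\{0,\dots,N\}$, $T_0$ is its own set, and the rest are references.

A *contest* on a $k$-subset $e\subseteq U$ calls $A$ on $x$ and the training sets indexed by $e$, listed in uniformly random order. The element that $A$ selects is the winner. Let $a(e,u)$ be the probability that $u$ wins, with $a(e,u)=0$ for $u\notin e$.

For $V\subseteq U$ with $|V|\ge k$, define a Markov chain on $V$. From state $v$, choose a uniform $k$-subset of $V$ containing $v$, hold a contest, and move to the winner. With $D_V=\binom{|V|-1}{k-1}$, the transition probabilities are
$$K_V(v,u)=\frac1{D_V}\sum_{e\subseteq V,\ v\in e}a(e,u).$$
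Here and below, $e$ ranges over $k$-subsets. Lemma 1 shows that the chain has a unique stationary distribution $\varphi_V$.

The procedure $\mathrm{Rank}(V)$ orders $V$ as follows.

- If $|V|<k$, return a uniformly random order.
- Otherwise draw $z$ from $\varphi_V$, put $z$ on top, and order the rest by $\mathrm{Rank}(V\setminus\{z\})$.

Let $b(u)$ be the number of elements ranked below $u$. The score of $x$ is $b(0)$ in $\mathrm{Rank}(U)$.

The efficient version replaces each draw from $\varphi_V$ by
$$t=\Big\lceil\frac N{k-1}\ln\frac N\delta\Big\rceil$$
steps of the chain from a uniform starting state. There are at most $N$ draws, so it makes at most $Nt$ calls to $A$.

### 3.2 The idea

No scoring function can reproduce all the decisions of $A$, because those decisions may form cycles. Independence makes this unnecessary. Given $x$ and the true class's training set, the competitors are fresh draws from $\mu$. So it suffices to preserve each training set's chance of beating *random* competitors.

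Consider the effect of putting $z$ on top. The element $z$ gains every contest that it enters and would have lost. Every other element gives up the contests that it would have won in the presence of $z$. The stationarity equations say exactly that, for each element, these gains and losses cancel in expectation.

The remaining loss comes from rounding: a run has only $N+1$ ranks to report, so the true class can tie with a competitor. Section 5 shows that this loss cannot be avoided.

## 4 Generative Algorithms can Succeed

### 4.1 The ranking preserves winning probabilities

**Lemma 1.** *The chain $K_V$ has a unique stationary distribution. After $t$ steps from any start, it is within statistical distance $\delta/N$ of that distribution.*

*Proof.* For $v\ne v'$, both $K_V(v,u)$ and $K_V(v',u)$ are at least $D_V^{-1}\sum_{e\ni v,v'}a(e,u)$. Summed over $u$, this lower bound equals
$$\binom{|V|-2}{k-2}\Big/\binom{|V|-1}{k-1}=\frac{k-1}{|V|-1}\ge\frac{k-1}N .$$
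Two copies of the chain can therefore be coupled to meet with probability at least $(k-1)/N$ at each step. Uniqueness follows, and the distance after $t$ steps is at most $(1-(k-1)/N)^t\le\delta/N$. ■

Let $W_V(u)=\sum_{e\subseteq V}a(e,u)$ be the expected number of contests in $V$ that $u$ wins. In a ranking, $u$ is the highest element of exactly $\binom{b(u)}{k-1}$ of the $k$-subsets.

**Lemma 2.** *For every $V$ and $u\in V$, the order $\mathrm{Rank}(V)$ satisfies $\mathbf E\binom{b(u)}{k-1}=W_V(u)$.*

*Proof.* We use induction on $|V|$. If $|V|<k$, both sides vanish. Otherwise, deleting the contests that contain $z$ gives
$$W_{V\setminus\{z\}}(u)=W_V(u)-D_VK_V(z,u).$$
This also holds for $z=u$, when both sides are zero. Conditioning on the top element,
$$\begin{aligned}
\mathbf E\binom{b(u)}{k-1}&=\varphi_V(u)D_V+\sum_{z\in V}\varphi_V(z)W_{V\setminus\{z\}}(u)\\
&=W_V(u)+D_V\Big(\varphi_V(u)-\sum_{z\in V}\varphi_V(z)K_V(z,u)\Big).
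\end{aligned}$$
The last term is zero by stationarity. ■

### 4.2 Proof of Theorem 1(a)

Breaking ties at random is equivalent to giving each run the score
$$\sigma=\frac{b(0)+\xi}{N+1},$$
where $\xi$ is independent and uniform on $[0,1]$.

Condition on $y$, on $x$, and on everything in run $y$. Each other run holds $N+1$ independent draws from $\mu$, independently of the remaining runs. Both versions of the ranking procedure treat the elements of $U$ symmetrically. Hence $b(0)$ is uniform on $\{0,\dots,N\}$ in each of these runs, and the $k-1$ competing scores are independent and uniform on $[0,1]$. The accuracy is therefore $\mathbf E[\sigma^{k-1}]$, where $\sigma$ is the score of the true class.

By Lemma 1, the efficient and ideal versions of run $y$ can be coupled to agree with probability at least $1-\delta$. It remains to analyze the ideal version. Put
$$w(b)=\int_0^1\Big(\frac{b+\xi}{N+1}\Big)^{k-1}d\xi .$$
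Then $w(N)=\rho(k,N)$. For $b\ge k-1$, the ratio $w(b)/\binom b{k-1}$ is a constant multiple of
$$\int_0^1\prod_{j=0}^{k-2}\frac{b+\xi}{b-j}\,d\xi ,$$
and each factor is nonincreasing in $b$. Thus
$$w(b)\ge\rho(k,N)\binom b{k-1}\Big/\binom N{k-1}\qquad(0\le b\le N),$$
the case $b<k-1$ being trivial. By Lemma 2,
$$\mathbf E[\sigma^{k-1}]\ge\rho(k,N)\;\mathbf E[W_U(0)]\Big/\binom N{k-1}.$$
Each of the $\binom N{k-1}$ contests containing $0$ presents $A$ with the true class and $k-1$ independent classes, in random order. The true class wins it with probability $\mathrm{acc}_\Pi(A)$. So the right side equals $\rho(k,N)\,\mathrm{acc}_\Pi(A)$. ■

Bernoulli's inequality, applied inside the integral $w(N)$, also gives
$$\rho(k,N)\ge1-\frac{k-1}{2(N+1)}.\tag{1}$$

### 4.3 Proof of Corollary 1

Form $B=\lfloor\sqrt{N/k}\rfloor$ disjoint groups of $\lfloor N/B\rfloor\ge k$ references. Each run picks a uniformly random group and proceeds as before. By symmetry, assume that the true class uses group 1, and let $\sigma$ be its score.

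Let $F_g$ be the distribution function of the score of a fresh class that uses group $g$, given that group and $x$. As shown above, $\mathbf E[F_g(v)\mid x]=v$ for $v\in[0,1]$. Given $x$, the groups and the true run, the competing scores are independent with distribution function $F=B^{-1}\sum_gF_g$. By convexity, the accuracy is
$$\mathbf E[F(\sigma)^{k-1}]\ge\mathbf E[\sigma^{k-1}]+\frac{k-1}B\sum_g\mathbf E\big[\sigma^{k-2}(F_g(\sigma)-\sigma)\big].$$
The terms with $g\ne1$ vanish, since those groups are independent of $(\sigma,x)$. For $g=1$,
$$\sigma^{k-2}(\sigma-F_1(\sigma))\le\sigma^{k-2}(1-F_1(\sigma))\le\int_0^1v^{k-2}\,dF_1(v),$$
and the last expression has mean $1/(k-1)$. By Section 4.2 and (1), the total loss is at most $\delta+kB/(2N)+1/B\le\delta+3\sqrt{k/N}$. ■

## 5 Generative Algorithms cannot Do Better

We prove Theorem 1(b). For $N\ge k-1$, a typical item will conceal a random order of all the classes, with the true class on top. A run can recover the order of the classes it holds. We show that comparing scores extracts essentially nothing more.

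### 5.1 Hiding a bit from a comparison

Let $d$ be a multiple of 4, let $Z=\mathbf F_2^d\times\mathbf F_2$, and put
$$\chi\big((u,\alpha),(v,\beta)\big)=(-1)^{\langle u,v\rangle+\alpha+\beta}.$$
A set $E\subseteq Z\times Z$ has *nested rows* if the sets $\{z':(z,z')\in E\}$ form a chain under inclusion. The next lemma is a consequence of the standard discrepancy bound for the inner product [6].

**Lemma 3.** *If $E$ has nested rows and $z,z'$ are independent and uniform, then $|\mathbf E[\chi(z,z')\mathbf 1_E(z,z')]|\le2^{1-d/4}$.*

*Proof.* The matrix $\chi$ is the Kronecker product of a $2^d\times2^d$ Hadamard matrix and a $2\times2$ matrix of norm 2. Its norm is $2^{1+d/2}$, so $|\mathbf E[\chi\mathbf 1_R]|\le2^{-d/2}$ for every rectangle $R$.

Sort the rows of $E$ by inclusion and cut them into $2^{d/4}$ equal consecutive blocks. Replace each row by the smallest row of its block. The differences telescope, so this removes a set of measure at most $2^{-d/4}$. What remains is a disjoint union of $2^{d/4}$ rectangles. ■

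Let $T$ be a set of at least two integers, called *names*. To *seal* a sign $s\in\{-1,1\}$ among $T$, give each $a\in T$ an element $z_{ab}\in Z$ for each $b\in T\setminus\{a\}$. Choose these elements uniformly subject to
$$\prod_{a<b}\chi(z_{ab},z_{ba})=s.$$
Their density with respect to the uniform distribution is
$$1+s\prod_{a<b}\chi(z_{ab},z_{ba}).\tag{2}$$

### 5.2 The populations

Put $K=k(N+1)$, $M=\lceil4K^2/\eta\rceil$ and $J=\lceil4Km'/\eta\rceil$. A *deal with owner $o\in[M]$* consists of the following seals, which are independent given their signs.

- If $N\ge k-1$, choose a uniformly random order of $[M]$ with $o$ on top. For each pair of names, seal among that pair a sign saying which is higher.
- If $N\le k-2$, then for each $k$-subset $T\subseteq[M]$ and each $a\in T$, seal among $T$ a sign saying whether $a=o$.

Let $Q$ be the number of seals, and choose $d$ so that $Q\,2^{1-d/4}\le\eta/4$. Write $v_a$ for the bit string listing everything given to name $a$.

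A population is specified by *pads* $p_a(r)$, for $a\in[M]$ and $r\in[J]$, each a bit string as long as $v_a$. It is uniform over $M$ classes. The class named $a$ generates an example as follows.

- With probability $\eta/4$, output the *key* $(a,p_a(1),\dots,p_a(J))$.
- Otherwise draw a uniform $r\in[J]$ and a fresh deal with owner $a$. Output the *puzzle* $\big(r,(v_b\oplus p_b(r))_{b\in[M]}\big)$.

Keys and puzzles are encoded as strings of a common length $n$, with a bit indicating the type. The family consists of the populations given by all choices of pads.

### 5.3 Proof of Theorem 1(b)

**The discriminative learner.** Let $m=\lceil(4/\eta)\ln(4k/\eta)\rceil$. Except with probability $k^2/M+k(1-\eta/4)^m\le\eta/2$, the $k$ classes have distinct names and every training set contains its key. If the test item is a key, it displays the correct name. If it is a puzzle, the learner removes the pads for its $k$ names and reads every sign sealed among those names. In both kinds of deal, this identifies the owner.

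**Generative learners.** Choose the pads independently and uniformly. It suffices to bound the average accuracy. We set aside three events, each of probability at most $\eta/4$ and jointly independent of $y$:

- two of the $K$ classes seen by the runs have the same name;
- the test item is a key;
- the test item is a puzzle whose index $r$ occurs in some training or reference puzzle.

Suppose none occurs. Let $H_i$ be the set of $N+1$ names seen by run $i$. These sets are disjoint. Condition on:

- all $K$ names and all coins, including the priority order used to break ties;
- the types of all training and reference examples, and the indices and deals of those that are puzzles;
- the test index $r$, all pads with index other than $r$, and the test item $(r,(c_b)_b)$.

The pads $p_b(r)$ are uniform and occur in no other puzzle, so $(c_b)_b$ is independent of $y$ and of the test deal $(v_b)_b$. After conditioning, $y$ is therefore still uniform, and the test deal is a fresh deal owned by the name of class $y$. Since $p_a(r)=c_a\oplus v_a$, the score of run $i$ is a function of $(v_a)_{a\in H_i}$ alone.

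Call a seal of the test deal *closed* if its set $T$ is contained in no $H_i$. We replace the closed seals, one at a time, by uniformly random strings, and bound the effect of each replacement.

Fix $y$, all the signs, and the contents of all other seals. Choose distinct $a,b\in T$ that do not belong to a common $H_i$. By (2), the change in the probability of success is, up to sign, the uniform expectation of the product of the $\chi$'s times the indicator of success. Fix also every element of this seal other than $z_{ab}$ and $z_{ba}$.

At most one score depends on $z_{ab}$, and that score does not depend on $z_{ba}$. For every $z_{ba}$, success is monotone in that score: nondecreasing if it is the score of run $y$, and nonincreasing otherwise. The set of successful pairs $(z_{ab},z_{ba})$ thus has nested rows. By Lemma 3, the replacement changes the accuracy by at most $2^{1-d/4}$. All the replacements together change it by at most $\eta/4$.

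If $N\le k-2$, every seal is closed. The scores are now independent of $y$, and the accuracy is $1/k$.

If $N\ge k-1$, the prediction now depends on $y$ only through the orders $\omega_1,\dots,\omega_k$ induced on $H_1,\dots,H_k$. Let $E_i$ be the event that the name of class $i$ is highest in $\omega_i$. Given $y$, the orders are independent and uniform, except that $\omega_y$ is conditioned on $E_y$. Write $\Pr_0$ for probability under independent uniform orders, so that $\Pr_0[E_i]=1/(N+1)$. The accuracy is
$$\frac1k\sum_{i=1}^k(N+1)\Pr\nolimits_0[E_i\text{ and the prediction is }i]\ \le\ \frac{N+1}k\Pr\nolimits_0\Big[\bigcup_iE_i\Big]=\rho(k,N).$$
In both cases, restoring the closed seals and the three excluded events adds at most $\eta$. ■

## 6 Classes from Different Populations

When the $\mu_i$ differ, symmetry no longer puts the scores on a common scale. Instead, every run will approximate the unique fixed point of the same contraction.

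### 6.1 A common scale

Fix $x$, and put
$$\alpha=\epsilon/3,\qquad\gamma=\alpha^3/(8k),\qquad r=\lceil k^2/\gamma^2\rceil .$$
Let $\pi_i(S)=\Pr[A=i\mid S_i=S]$. To *grade* $S$ in position $i$, call $A$ a total of $r$ times, with $S$ in position $i$ and freshly simulated training sets elsewhere. The grade is the fraction of calls that return $i$. It lies in $\Gamma=\{0,1/r,\dots,1\}$, has mean $\pi_i(S)$, and has standard deviation at most $\gamma/(2k)$.

Let $g_1,\dots,g_k$ be independently computed grades of $S_1,\dots,S_k$. For a table $\lambda\in\mathbf R^{[k]\times\Gamma}$, define
$$p_i(g;\lambda)=\mathbf E\left[\frac{e^{\lambda_i(g)}}{e^{\lambda_i(g)}+\sum_{j\ne i}e^{\lambda_j(g_j)}}\right],\qquad\Psi(\lambda)_i(g)=(1-\gamma)\lambda_i(g)+g-p_i(g;\lambda).$$

**Lemma 4.** *The map $\Psi$ contracts the maximum norm by the factor $1-\gamma$. Its unique fixed point $\lambda^*$ satisfies $\|\lambda^*\|_\infty\le1/\gamma$ and $p_i(g;\lambda^*)\ge g-\alpha$ for all $i$ and $g$.*

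*Proof.* The derivative of $p_i(g;\lambda)$ in $\lambda_i(g)$ lies in $[0,1/4]$, and its other partial derivatives are nonpositive. All its partial derivatives sum to zero, because adding a constant to $\lambda$ has no effect. So the Jacobian of $\Psi$ is nonnegative with row sums $1-\gamma$, which proves contraction. The fixed point satisfies
$$\gamma\lambda_i^*(g)=g-p_i(g;\lambda^*),\tag{3}$$
and the norm bound follows.

Put $Y_j=\lambda_j^*(g_j)$ and $s_j=e^{Y_j}/\sum_le^{Y_l}$. Multiplying (3) by $\lambda_i^*(g)$, averaging over the grade and summing over labels gives
$$\gamma\sum_j\mathbf E[Y_j^2]=\mathbf E\sum_jg_jY_j-\mathbf E\sum_js_jY_j .\tag{4}$$
The sum $\sum_js_jY_j$ equals $\ln\sum_je^{Y_j}$ minus the entropy of $(s_j)$. It is therefore at least $\max_jY_j-\ln k$.

To bound the first sum in (4), call $A$ once on $S_1,\dots,S_k$ with fresh coins, and let $W$ be its output. Given $S_j$ and $g_j$, the event $W=j$ has probability $\pi_j(S_j)$. Hence
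$$\mathbf E\sum_j\pi_j(S_j)Y_j=\mathbf E[Y_W]\le\mathbf E\max_jY_j .$$
Replacing each $\pi_j(S_j)$ by $g_j$ changes the left side by at most $k\cdot\frac\gamma{2k}\cdot\frac1\gamma=\frac12$. So (4) is at most $\ln k+\frac12\le k$.

Let $\tau=\alpha/(2\gamma)=4k/\alpha^2$. By Markov's inequality,
$$\Pr[\max_jY_j>\tau]\le\frac k{\gamma\tau^2}=\frac\alpha2 .$$
If $\lambda_i^*(g)\le2\tau$, then (3) gives $p_i(g;\lambda^*)\ge g-\alpha$. Otherwise
$$p_i(g;\lambda^*)\ge1-\alpha/2-ke^{-\tau}\ge1-\alpha\ge g-\alpha,$$
since $ke^{-\tau}\le k/\tau=\alpha^2/4$. ■

### 6.2 Proof of Theorem 2

Each run starts from the zero table and applies $\Psi$ approximately, $t=\lceil\gamma^{-1}\ln(8/(\alpha\gamma))\rceil$ times. At each step it uses freshly simulated grades to compute every entry to within $\alpha\gamma/8$, including rounding. By Hoeffding's inequality and a union bound, $\mathrm{poly}(k,1/\epsilon)$ samples make all estimates in all runs this accurate, except with probability $\alpha/2$. In that case, by Lemma 4, each run's final table $\hat\lambda$ satisfies
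$$\|\hat\lambda-\lambda^*\|_\infty\le(1-\gamma)^t/\gamma+\alpha/8\le\alpha/4 .$$
These tables are independent of the actual training sets and their grades.

Run $i$ now grades $S_i$ and outputs $\hat\lambda_i(g_i)$ plus an independent standard Gumbel variable. We use the standard fact that, when such variables are added to numbers $c_1,\dots,c_k$, the $i$th sum is strictly largest with probability $e^{c_i}/\sum_je^{c_j}$. Given accurate tables and $g_i$, class $i$ therefore wins with probability at least
$$e^{-\alpha/2}p_i(g_i;\lambda^*)\ge g_i-3\alpha/2 .$$
Given only $S_i=S$, it wins with probability at least $\pi_i(S)-2\alpha$.

Finally, each Gumbel variable can be generated in polynomial time to within $\alpha/4$, except with probability $\alpha/(2k)$. By the same calculation this costs at most a further $\alpha$. The total loss is at most $3\alpha=\epsilon$. ■

### 6.3 Proof of Corollary 2

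(a) Since $\mathrm{acc}_{\mathcal D^\times}(A)-\mathrm{acc}_{\mathcal D^\times}(G)\le\epsilon$, we have
$$\big[\mathrm{acc}_{\mathcal D}(A)-\mathrm{acc}_{\mathcal D^\times}(A)\big]+\big[\mathrm{acc}_{\mathcal D^\times}(G)-\mathrm{acc}_{\mathcal D}(G)\big]\ge\Delta .$$
One bracket is at least $\Delta/2$. The test trains the corresponding learner on $m$ examples per class, and checks its prediction on the spare example of a random class.

(b) For a fixed tuple of classes, the expected error of $G$ minus the Bayes error lies in $[0,1]$. Toss a coin with this probability of heads. Let $p$ and $q$ be the overall probabilities of heads under $\mathcal D$ and $\mathcal D^\times$. Theorem 2 gives $q\le2\epsilon$. By the data processing inequality,
$$I\ge p\log_2\frac pq+(1-p)\log_2\frac{1-p}{1-q}\ge p\log_2\frac1{2\epsilon}-1 .\qquad■$$

## 7 An Efficient Bayes Rule

We prove Theorem 3 by correcting $L$ until a family of tests finds no fault with it. Some of the tests call $L$ on $k$ training sets, so direct substitution would make the circuit exponentially large. Independence lets us fix $k-1$ of those sets, and their scores can then be shared throughout the computation.

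Let $\mathbf E_1$ denote expectation over $(S,x)$ drawn from the same random class. Let $\mathbf E_0$ denote expectation when $S$ and $x$ come from independent random classes. Put $\Lambda=\lceil4s/\epsilon\rceil$ and $\delta=1/\lceil4/\epsilon\rceil$.

A *test for $L$* is a Boolean function $\phi(S,x)$ of the following form. Take a decision problem of size $s$, and a rule that is either $B_L$ or a circuit of size $s$. Put $S$ in one position and fixed training sets in the others. Output 1 if the rule's action lies in a specified set. In particular, the constant 1 is a test.

**Lemma 5.** *There is a circuit $L$ of size $\mathrm{poly}(s,1/\epsilon)$, with values in $[0,\Lambda]$, such that every test $\phi$ for $L$ satisfies*
$$\mathbf E_0[L\phi]\le\mathbf E_1[\phi]+\delta,\tag{5}$$
$$\mathbf E_1[\phi\,\mathbf 1_{L<\Lambda}]\le\mathbf E_0[L\phi]+\delta.\tag{6}$$

*Proof.* Start with $L=0$. If a test violates (5), subtract $\delta\phi\mathbf 1_{L>0}$ from $L$. Otherwise, if a test violates (6), add $\delta\phi\mathbf 1_{L<\Lambda}$. The values remain multiples of $\delta$ in $[0,\Lambda]$.

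Consider the potential $\frac12\mathbf E_0[L^2]-\mathbf E_1[L]$. In either kind of update, its linear change is at most $-\delta^2$ and its quadratic change is at most $\delta^2/2$. It starts at 0 and never falls below $-\Lambda$. So the process stops after $t\le2\Lambda/\delta^2$ updates.

Let $\mathcal R$ contain all the fixed training sets used in these updates, so that $|\mathcal R|\le ts$. On input $(S,x)$, the circuit goes through the updates in order. It maintains a table of the current values $L(T,x)$ for all $T\in\mathcal R\cup\{S\}$. Each new entry is computed from $T$, $x$ and at most $s$ old entries, using $\mathrm{poly}(s,\log(1/\epsilon))$ gates. There are at most $t(ts+1)$ entries to compute. ■

*Proof of Theorem 3.* Fix a decision problem and a circuit $A$. Subtracting $\min_a\ell(i,a)$ from row $i$ of the loss changes neither $B_L$ nor differences of risks. So assume that every row contains a zero.

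Write $L_i=L(S_i,x)$. Let $\mathbf E_{(i)}$ denote expectation over a task given $y=i$. Let $\mathbf E_\times$ denote expectation when $x$ comes from a further independent class.

With the training sets other than $S_i$ fixed, each of $\ell(i,A)$ and $\ell(i,B_L)$ is an average of tests, since $\ell=\int_0^1\mathbf 1_{\ell>v}\,dv$. Under both $\mathbf E_{(i)}$ and $\mathbf E_\times$, those other training sets are i.i.d. from $\mu$ and independent of $(S_i,x)$. We may therefore average (5) and (6) over them. Using (5), the definition of $B_L$, and (6) in turn,
$$\begin{aligned}
\mathrm{risk}(A)&\ge\mathbf E_\times\sum_iq_iL_i\,\ell(i,A)-\delta\\
&\ge\mathbf E_\times\sum_iq_iL_i\,\ell(i,B_L)-\delta\\
&\ge\sum_iq_i\,\mathbf E_{(i)}\big[\ell(i,B_L)\mathbf 1_{L_i<\Lambda}\big]-2\delta .
\end{aligned}$$

It remains to bound the loss when $L_i=\Lambda$. In that case, comparing $B_L$ with an action of zero loss for label $i$ gives
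$$q_i\Lambda\,\ell(i,B_L)\le\sum_{j\ne i}q_jL_j .$$
For $j\ne i$ we have $\mathbf E_{(i)}[L_j]=\mathbf E_0[L]\le2$, by (5) with $\phi=1$. Therefore
$$\sum_iq_i\,\mathbf E_{(i)}\big[\ell(i,B_L)\mathbf 1_{L_i=\Lambda}\big]\le\frac{2k}\Lambda\le\frac\epsilon2 .$$
Since $2\delta\le\epsilon/2$, it follows that $\mathrm{risk}(B_L)\le\mathrm{risk}(A)+\epsilon$. ■
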